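# Dimension-Free Bounds on the Directional Stationary Values of Piecewise Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cui and Pang proved that a difference-max of quadratic functions on a polyhedron has finitely many directional stationary values at points where at most two terms of the first maximum are active. We bound this number through the number of negative eigenvalues of the pieces, with no dependence on the dimension, which may be infinite. The bound is exact for unconstrained programs whose first maximum has two terms, and asymptotically sharp in general. With three active terms no such bound exists. For any number of terms, we show instead that the values at $\varepsilon$-stationary points in a ball lie in polylogarithmically many intervals of length $\varepsilon$, again independently of the dimension.

## 1 Introduction.

Cui and Pang [4] observed that descent methods for piecewise quadratic programs tend to stop near a handful of objective values. Building on a lemma of Luo and Tseng [13], they showed that a difference-max of quadratics has finitely many directional stationary values at points with at most two active terms in the first maximum [4, Proposition 8]. They conjectured that the restriction to two terms is unnecessary. In $\mathbb R^n$ this follows from the nonsmooth Sard theorems for semialgebraic functions [2, 10]. Finiteness does not explain why the values should be few, however, and the algebraic counts grow with $n$. For instance, a generic quadratic program with $r$ quadratic equality constraints has $2^r\binom nr$ complex critical points [15].

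This paper replaces the dimension by the number $\nu$ of negative eigenvalues of the pieces. A maximum of two quadratics has at most $4\nu+1$ stationary values, and this is the exact maximum. We deduce a dimension-free form of the Cui–Pang theorem and show that it is asymptotically sharp (Propositions 4 and 6). In this form the restriction to two active terms is necessary (Proposition 7). For any number of terms, we prove a dimension-free clustering theorem (Proposition 10) and extend finiteness to a class of programs in Hilbert space (Proposition 8). The last two sections treat a quadratic constraint and the convergence of objective values.

## 2 Piecewise Programs, Stationarity, and Index.

Let $H$ be a real Hilbert space, for example $\mathbb R^n$. A *quadratic function* is $f(x)=\frac12\langle Ax,x\rangle+\langle b,x\rangle+c$ with $A$ bounded and self-adjoint. Its *index*, $\operatorname{ind}f$, is the supremum of the dimensions of the subspaces on which $A$ is negative definite. The index does not increase when $f$ is composed with an affine map or when a convex quadratic is added. A quadratic function is constant on its set of critical points.

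We study the program
$$
\underset{x\in X}{\text{minimize}}\quad \psi(x)\triangleq\max_{1\le i\le k_1}\psi_{1i}(x)-\max_{1\le j\le k_2}\psi_{2j}(x), \tag{1}
$$
where all $\psi_{1i}$ and $\psi_{2j}$ are quadratic and $X\subseteq H$ is defined by $m$ continuous affine inequalities. The *pieces* of $\psi$ are $f_{ij}\triangleq\psi_{1i}-\psi_{2j}$. Throughout, $\nu<\infty$ is an upper bound on their indices.

Let $\mathcal A_1(x)$ and $\mathcal A_2(x)$ be the sets of maximizing indices in (1). Let $W(x)$ be the affine subspace on which the constraints active at $x$ hold as equalities. At most $2^m$ such subspaces occur.

A point $x\in X$ is *d-stationary* if the directional derivative satisfies $\psi'(x;y-x)\ge0$ for all $y\in X$. The number $\psi(x)$ is then a *d-stationary value*. The following reduction is essentially [4, Lemmas 1 and 7].

**Lemma 1.** Let $x$ be d-stationary and $j\in\mathcal A_2(x)$. Then $x$ is a critical point, on $W(x)$, of a convex combination of the pieces $f_{ij}$ with $i\in\mathcal A_1(x)$.

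**Proof.** Every direction $d$ parallel to $W(x)$ is feasible, so
$$0\le\psi'(x;d)\le\max_{i\in\mathcal A_1(x)}\langle\nabla f_{ij}(x),d\rangle.$$
By separation, the convex hull of the projected gradients contains $0$. □

We call $x\in X$ *$\varepsilon$-stationary* if there are $j\in\mathcal A_2(x)$ and a convex combination of the pieces $f_{ij}$ with $f_{ij}(x)\ge\psi(x)-\varepsilon$ whose gradient on $W(x)$ has norm at most $\varepsilon$ at $x$. By Lemma 1, a d-stationary point is $\varepsilon$-stationary for every $\varepsilon\ge0$.

## 3 Linearly Constrained Piecewise Programs.

We begin with a lemma on rational functions. Its proof uses the partition of the half-plane by the preimage of the real axis, a device familiar from Eremenko and Gabrielov [7]. It also uses the order-two Davenport–Schinzel bound [5]: a word on $s$ letters with no two equal neighbors and no subsequence $abab$ with $a\ne b$ has length at most $2s-1$.

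**Lemma 2.** Let $\rho>0$, and let
$$g(z)=az+b+\sum_r\frac{w_r}{p_r-z}$$
be a real rational function, with distinct poles $p_r\in\mathbb C$ and all $w_r\neq0$. Call a pole *benign* if it is real and either $p_r<0$ and $w_r>0$, or $p_r>\rho$ and $w_r<0$. Suppose that at most $N$ of the $p_r$ are not benign. If $0\le s_1<t_1<\dots<s_K<t_K\le\rho$ are not poles and
$$g'(s_l)<\eta<g'(t_l),\qquad l=1,\dots,K,$$
for some $\eta\in\mathbb R$, then $K\le N$.

**Proof.** After moving $\eta$ slightly and subtracting $\eta z$, we may assume $\eta=0$ and $a\ne0$. A *face* is a connected component of the set of non-poles $z$ with $\operatorname{Im}z>0$ and $\operatorname{Im}g(z)\ne0$. Its *sign* is that of $\operatorname{Im}g$.

Consider the points $s_l$, $t_l$, the real poles, and $\infty$. Each has an upper half-neighborhood contained in a single face, which we call *attached* to the point. The sign of this face is that of $g'(s_l)$, $g'(t_l)$, $w_r$, or $a$, respectively. A face attached to two points contains an arc joining them. Hence two distinct faces cannot be attached to interlacing pairs of points of the circle $\mathbb R\cup\{\infty\}$.

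Call a face *outer* if it is attached to a benign pole or to $\infty$, and *inner* otherwise. A positive outer face is attached to a point of $(-\infty,0)\cup\{\infty\}$. A negative outer face is attached to a point of $(\rho,\infty)\cup\{\infty\}$.

Every face has a pole or $\infty$ on its boundary, since otherwise $\operatorname{Im}g$ would vanish on it by the maximum principle. A real pole borders one face. A pole in the upper half-plane borders at most two, because $1/g$ is locally univalent there. Nonreal poles come in conjugate pairs, so there are at most $N$ inner faces.

Now form a word by reading $s_1,t_1,\dots,s_K,t_K$. At each point write the attached face if it is inner. If it is outer, write $\oplus$ or $\ominus$ according to its sign. Add $\oplus$ at the beginning and $\ominus$ at the end. The word has length $2K+2$ and uses at most $N+2$ letters. Neighbors differ, because their signs alternate. There is no subsequence $abab$, for the following reasons.

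- Two inner faces cannot alternate, since their points would interlace.
- Neither $\oplus$ nor $\ominus$ can occur between two occurrences of an inner face. The outer face in question is also attached to a point outside $[0,\rho]$, which gives interlacing pairs.
- The letter $\ominus$ cannot precede $\oplus$. Otherwise a negative face is attached to some $s\in[0,\rho]$ and some $p\in(\rho,\infty)\cup\{\infty\}$, while a positive face is attached to some $t\in(s,\rho]$ and some $p'\in(-\infty,0)\cup\{\infty\}$. We have $p\ne p'$, and the cyclic order is $s,t,p,p'$. These pairs interlace.

Therefore $2K+2\le2(N+2)-1$, and so $K\le N$. □

The next lemma needs no genericity, and the two Hessians need not be simultaneously diagonalizable.

**Lemma 3.** Let $f$ and $h$ be quadratic functions and $0<\rho\le\infty$. Put $N\triangleq\operatorname{ind}f+\operatorname{ind}(f+\rho h)$, where the last term means $\operatorname{ind}h$ if $\rho=\infty$. Then $f(x)+\lambda h(x)$ takes at most $2N+1$ values over the pairs $(x,\lambda)\in H\times\mathbb R$ with $0\le\lambda\le\rho$ and
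$$
\nabla f(x)+\lambda\nabla h(x)=0,\qquad h(x)\le0\ \text{ if }\lambda<\rho,\qquad h(x)\ge0\ \text{ if }\lambda>0. \tag{2}
$$

**Proof.** Take $n+1\ge2$ pairs $(x^i,\lambda_i)$, $i=0,\dots,n$, with distinct values $v_i$. We must show that $n\le2N$. Since $f+\lambda h$ has at most one critical value, we may assume $\lambda_0<\dots<\lambda_n$. Fix $\eta>0$ with $|v_i-v_{i-1}|>\eta(\lambda_i-\lambda_{i-1})$ for $i=1,\dots,n$.

• **Step 1: regularization.** On $\mathbb R^n$ define the strictly convex functions
$$\widetilde f(z)=\sum_{r=1}^n\left(\tfrac r2z_r^2-z_r\right),\qquad\widetilde h(z)=\tfrac12\|z\|^2.$$
The minimizer of $\widetilde f+\lambda_i\widetilde h$ is $z^i=\big(1/(\lambda_i+r)\big)_{r=1}^n$. These $n+1$ points are affinely independent, because a nonzero function $\alpha_0+\sum_r\alpha_r/(\lambda+r)$ has at most $n$ zeros. Let $T$ be the affine map with $Tz^i=x^i$, and put
$$f^\delta=f\circ T+\delta\widetilde f,\qquad h^\delta=h\circ T+\delta\widetilde h.$$
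Then $z^i$ is a critical point of $f^\delta+\lambda_ih^\delta$ for every $\delta$.

Let $A$ and $B$ be the Hessians of $f^\delta$ and $h^\delta$. For all small $\delta>0$, the matrices $A$, $B$, $A+\lambda_iB$ and, for finite $\rho$, $A+\rho B$ are nonsingular. The critical value of $f^\delta+\lambda h^\delta$ is
$$g(\lambda)=c(\lambda)-\tfrac12\,b(\lambda)^T(A+\lambda B)^{-1}b(\lambda),$$
where $b$ and $c$ are affine in $\lambda$. Its derivative is the value of $h^\delta$ at the critical point. Thus $g(\lambda_i)\to v_i$ and $g'(\lambda_i)\to h(x^i)$ as $\delta\downarrow0$. By (2), we can fix $\delta$ so that, for $i=1,\dots,n$,
$$
|g(\lambda_i)-g(\lambda_{i-1})|>\eta(\lambda_i-\lambda_{i-1}),\qquad g'(\lambda_{i-1})<\eta,\qquad g'(\lambda_i)>-\eta. \tag{3}
$$

If $\rho=\infty$, replace it now by a finite $\rho>\lambda_n$ so large that $A+\rho B$ has the inertia of $B$. In both cases, $A$ and $A+\rho B$ are nonsingular and have at most $N$ negative eigenvalues in total. All these conditions are open. After a small perturbation of $(A,B)$, we may therefore also assume that $\det(A+\lambda B)$ has $n$ distinct roots $p_r$.

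• **Step 2: counting poles.** We use the classical inertia argument for symmetric pencils; see [9]. Null vectors $u_r$ of $A+p_rB$ form a basis of $\mathbb C^n$ that is orthogonal for both bilinear forms $A$ and $B$. In particular $\beta_r\triangleq u_r^TBu_r\ne0$, and
$$(A+\lambda B)^{-1}=\sum_r\frac{u_ru_r^T}{\beta_r(\lambda-p_r)}.$$
After zero terms are discarded, $g$ has the form in Lemma 2, with $w_r=(u_r^Tb(p_r))^2/(2\beta_r)$.

For a real pole, take $u_r$ real. The numbers
$$u_r^TAu_r=-p_r\beta_r,\qquad u_r^T(A+\rho B)u_r=(\rho-p_r)\beta_r$$
are nonzero, and they are both positive only if $p_r$ is benign.

For a nonreal pair of poles, consider the real plane $\{\zeta u_r+\overline{\zeta u_r}:\zeta\in\mathbb C\}$. On it, each of the forms $A$ and $A+\rho B$ equals $2\operatorname{Re}(\gamma\zeta^2)$ for some $\gamma\ne0$, so each has a negative direction. These lines and planes are mutually orthogonal for both forms. Hence at most $N$ poles are not benign.

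• **Step 3: counting gaps.** Each interval $(\lambda_{i-1},\lambda_i)$ contains a non-pole $\tau_i$ with $|g'(\tau_i)|>\eta$. If the interval contains a pole, take $\tau_i$ close to it. Otherwise use (3) and the mean value theorem.

For the indices with $g'(\tau_i)>\eta$, apply Lemma 2 at level $\eta$ to the pairs $(\lambda_{i-1},\tau_i)$. For the remaining indices, apply it at level $-\eta$ to the pairs $(\tau_i,\lambda_i)$. Each class has at most $N$ members, so $n\le2N$. □

We can now sharpen [4, Proposition 8].

**Proposition 4.** Let $k_1\ge2$. Whatever the dimension of $H$, the function $\psi$ takes at most
$$
2^m\,k_2\binom{k_1}{2}(4\nu+1) \tag{4}
$$
values at the d-stationary points $x$ of (1) with $|\mathcal A_1(x)|\le2$.

**Proof.** Given such a point, choose $j\in\mathcal A_2(x)$ and $i<i'$ with $\mathcal A_1(x)\subseteq\{i,i'\}$. On $W(x)$ put $f=f_{ij}$ and $h=f_{i'j}-f_{ij}$. Lemma 1 gives a $\lambda$ satisfying (2) with $\rho=1$, and $\psi(x)=f(x)+\lambda h(x)$. By Lemma 3, each choice of $(W(x),j,i,i')$ contributes at most $4\nu+1$ values. □

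**Corollary 5.** Suppose that the Hessians of the $\psi_{1i}$ lie on a line, for example that they are multiples of one operator. Then (1) has at most $2^{m+k_1}k_2(4\nu+1)$ d-stationary values.

**Proof.** Fix $I=\mathcal A_1(x)$, $j\in\mathcal A_2(x)$ and $W(x)$. Choose $i,i'\in I$ whose Hessians are the two extreme ones on the line. For $l\in I$ write
$$f_{lj}=(1-\theta_l)f_{ij}+\theta_lf_{i'j}+a_l,$$
with $\theta_l\in[0,1]$ and $a_l$ affine. All $a_l$ vanish at $x$. On the subspace of $W(x)$ where they all vanish, the combination in Lemma 1 is a convex combination of $f_{ij}$ and $f_{i'j}$. Lemma 3 applies as before. □

The next result shows that (4) is exact when $k_1=2$ and $m=0$. For all $k_1$, $k_2$ and $m$, it is sharp up to a factor that tends to $1$ as $\nu/(m+1)\to\infty$.

**Proposition 6.** There are finite-dimensional programs (1) for which the number of values counted in Proposition 4 is at least

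(a) $k_2(4\nu+1)$, if $k_1=2$ and $m=0$;

(b) $2^mk_2\binom{k_1}2\big(4(\nu-m-1)+1\big)$, if $k_1\ge2$ and $\nu\ge m+1$.

**Proof.** We start from quadratics $e_1,\dots,e_{k_1}$. For $i\ne i'$, let $g_0(\lambda)$ be the critical value of $\lambda e_i+(1-\lambda)e_{i'}$.

- For (a), take $e_{1},e_2=\frac12x^2\pm x$ on $\mathbb R$, and set $\kappa=\nu$. Here $g_0(\lambda)=-\frac12(2\lambda-1)^2$.
- For (b), take $e_i=\frac12\|x\|^2+4x_i-3x_i^2$ on $\mathbb R^{k_1}$, which has index one, and set $\kappa=\nu-m-1$. Here $g_0(\lambda)=\gamma(\lambda)+\gamma(1-\lambda)$ with $\gamma(\lambda)=8\lambda^2/(6\lambda-1)$. For $\lambda=\frac12$, the critical point has $x_i=x_{i'}=1$ and all other coordinates zero.

In both cases $g_0$ is symmetric about $\frac12$ and $g_0''(\frac12)\ne0$. The critical point for $\lambda=\frac12$ is nondegenerate, and exactly $e_i$ and $e_{i'}$ are maximal there.

Choose distinct $p_1,\dots,p_\kappa$ close to $\frac12$ with $g_0'(p_r)>0$. Introduce variables $y_{lr}$ for $l\le k_1$ and $r\le\kappa$, and put
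$$f_i=e_i(x)+\sum_{l,r}\left(\tfrac12p_ry_{lr}^2+\tau y_{lr}\right)-\tfrac12\sum_ry_{ir}^2.$$
This raises each index by $\kappa$. The critical value $g$ of $\lambda f_i+(1-\lambda)f_{i'}$ satisfies
$$g'(\lambda)=g_0'(\lambda)-\frac{\tau^2}2\sum_r\left[\frac1{(p_r-\lambda)^2}-\frac1{(p_r-1+\lambda)^2}\right].$$
With $\lambda=p_r+\tau s$, this tends smoothly to $g_0'(p_r)-1/(2s^2)$ for $s\neq0$ as $\tau\downarrow0$. For small $\tau>0$, the function $g'$ therefore has two simple zeros near each $p_r$. By symmetry it also has two near each $1-p_r$ and one at $\frac12$.

At the corresponding critical points we have $f_i=f_{i'}$, and each $y_{lr}$ tends to $0$ or to $\pm\sqrt{2g_0'(p_r)}$ as $\tau\downarrow0$. If the $p_r$ are close enough to $\frac12$ and $\tau$ is small, the other $f_l$ remain strictly smaller. We obtain $\binom{k_1}2(4\kappa+1)$ distinct d-stationary points of $\max_if_i$, each with two active terms.

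Add a small linear function $\langle c,\cdot\rangle$ to every $f_i$. The points persist by the implicit function theorem, and the gradient in $c$ of each stationary value is the stationary point itself. These gradients are distinct, so some small $c$ makes all the values distinct.

Finally, take
$$\psi=\max_if_i+\sum_{l=1}^m\alpha_l\left(u_l-\tfrac12u_l^2\right)+\min_{1\le j\le k_2}\left((w-j)^2+\beta_j\right),\qquad X=\{u\ge0\},$$
with generic $\alpha_l,\beta_j\in(0,\frac12)$. The pieces have index $\nu$. Each choice of $u\in\{0,1\}^m$ and $w\in\{1,\dots,k_2\}$ preserves d-stationarity, and all the resulting values are distinct. □

The proof in [4] uses only the rationality of the stationary point as a function of the multiplier. Counting by degree, as in [15], gives about $2n$ values for each pair of pieces in $\mathbb R^n$. Lemma 2 shows that the benign poles, which come from directions where both pieces are convex, can be left out of this count.

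### 3.1 Three or more active pieces.

We first show that Proposition 4 cannot be extended to three active terms.

**Proposition 7.** (a) There is a maximum of three quadratics on $\mathbb R^2\times\ell^2$, each of index at most two, with infinitely many d-stationary values in the unit ball.

(b) Its restriction to the first $n$ coordinates has $\Omega(n)$ d-stationary values.

(c) For each $q\ge1$, there is a maximum of $2q+1$ quadratics of index at most $q+1$ whose d-stationary values in the unit ball require $\Omega(\log^q(1/\varepsilon))$ intervals of length $\varepsilon$ to cover them.

**Proof.** For a constant $\kappa>0$ chosen below, let $\psi=f+\max(0,h_1,h_2)$, where
$$f=-\tfrac12y_2^2+\tfrac12\sum_{r\ge1}8^{-r}z_r^2,\qquad h_1=\kappa y_1+\sum_{r\ge1}\left(\tfrac12z_r^2+2^{-r/2}z_r\right),\qquad h_2=y_2-\tfrac14y_1^2.$$
For $s,t>0$, the critical point of $f+sh_1+th_2$ is
$$y_1=\frac{2\kappa s}t,\qquad y_2=t,\qquad z_r=-\frac{2^{-r/2}s}{s+8^{-r}},$$
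and the critical value is
$$g(s,t)=\frac{t^2}2+\frac{\kappa^2s^2}t-\frac12\sum_{r\ge1}\frac{2^{-r}s^2}{s+8^{-r}}.$$
At this point $(h_1,h_2)=\nabla g(s,t)$. So every critical point of $g$ with $s+t\le1$ yields a d-stationary value $g(s,t)$ of $\psi$.

The equation $\partial_tg=0$ gives $t=(\kappa s)^{2/3}$. Along this curve $g$ equals
$$G(s)=\tfrac12s^{4/3}\Big(3\kappa^{4/3}-\sum_{r\ge1}\omega(8^rs)\Big),\qquad\omega(u)\triangleq\frac{u^{2/3}}{1+u}.$$
The function $\Sigma(s)=\sum_{r\in\mathbb Z}\omega(8^rs)$ satisfies $\Sigma(8s)=\Sigma(s)$. It is not constant, since $s^{-2/3}\Sigma(s)=\sum_{r\in\mathbb Z}4^r/(1+8^rs)$ continues meromorphically with poles on the negative axis. Choose $\kappa$ with $\min\Sigma<3\kappa^{4/3}<\max\Sigma$, and let $s_0$ maximize $\Sigma$.

On $[8^{-l-1}s_0,8^{-l}s_0]$, the terms of $\Sigma$ with $r\le0$ sum to $O(4^{-l})$. For large $l$, the function $G$ is thus negative at both ends of this interval and has an interior maximum $v_l$ with
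$$c\,16^{-l}\le v_l\le C\,16^{-l}$$
for constants $c,C>0$. The associated stationary points and multipliers tend to zero as $l\to\infty$. This proves (a).

Deleting the terms with $r>n-2$ changes the sum on this interval by $O(2^{l-n})$. The same estimates therefore hold for $l_0\le l\le n-l_0$, where $l_0$ is a constant. This proves (b).

For (c), take $q$ copies $x^1,\dots,x^q$ of the variables and the function
$$\sum_{a=1}^qf(x^a)+\max\{0,\ h_1(x^a),\ h_2(x^a):1\le a\le q\}.$$
Every sum of $q$ values $v_l$ with large indices is a d-stationary value in the unit ball. Along a suitable arithmetic progression of indices, each $v_l$ is at most a third of the preceding one. Of these values, $\Omega(\log(1/\varepsilon))$ exceed $2\varepsilon$. Sums over distinct $q$-element subsets of them differ by more than $\varepsilon$. □

Finiteness, although without a bound in terms of $\nu$, is restored by a coercivity assumption. The assumption holds automatically in finite dimensions. It also holds whenever each Hessian is a compact perturbation of a strongly positive operator.

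**Proposition 8.** Suppose that each piece is strongly convex on some closed subspace of finite codimension. Then (1) has finitely many d-stationary values.

**Proof.** By Lemma 1, we may fix $j$, the subspace $W(x)$, which we identify with $H$, and the support $I$ of the convex weights $\lambda$. Write $f_i=f_{ij}$. Split $H=Y\oplus Z$, where $\dim Y<\infty$ and every $f_i$ is strongly convex on $Z$.

For $\lambda$ near the closed simplex $\Delta_I$, put
$$\phi(y,\lambda)=\min_{z\in Z}\sum_{i\in I}\lambda_if_i(y+z).$$
This is a quadratic polynomial in $y$ whose coefficients are analytic near $\Delta_I$. Its restriction to $Y\times\Delta_I$ is therefore definable in the o-minimal structure $\mathbb R_{\rm an}$.

The derivative $\partial\phi/\partial\lambda_i$ is the value of $f_i$ at the minimizer. Hence each value under consideration is a critical value of $\phi$ on $Y\times\operatorname{ri}\Delta_I$. The critical set is definable, so it is a finite union of connected $C^1$ manifolds [6]. On each of them $\phi$ is constant. □

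Reductions of this kind are classical for analytic Fredholm functionals, where they give local finiteness [8]. Here the quadratic dependence on $y$ makes the conclusion global.

We now turn to a quantitative result that needs no coercivity. It rests on a quantitative Sard lemma, which we prove by Yomdin's method of passing an algebraic curve through the near-critical set [16]. We use Milnor's bound [14]: a subset of $\mathbb R^p$ defined by weak polynomial inequalities whose degrees sum to $d$ has at most $(d+2)^p$ connected components. In the rest of this section, $C$ denotes constants depending only on $k$ or $k_1$.

**Lemma 9.** Let $Q=\Lambda\times[-3,3]$, where $\Lambda\subseteq[0,1]^k$ is a closed box. Let $\Phi=\Pi/q$, where $\Pi$ is a polynomial with coefficients in a real normed space and $q$ is a real polynomial with no zero on $Q$. Suppose that both have degree at most $D\ge1$ and that $\|\Phi\|\le1$ on $Q$. Let $S$ be the set of $(\lambda,v)\in Q$ such that
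$$\|\mu\|+\|d\Phi_{(\lambda,v)}(\mu,1)\|\ge1/\varepsilon\qquad\text{for all }\mu\in\mathbb R^k.$$
Then the projection of $S$ to the $v$-axis is covered by $CD^{3k+3}$ intervals of length $\varepsilon$.

**Proof.** The coefficients of $\Pi$ span a space of dimension $d\le(D+1)^{k+1}$. An Auerbach basis of this space gives coordinates with $\max_a|u_a|\le\|u\|\le\sum_a|u_a|$. Put
$$e=k+d,\qquad\Theta=(\lambda,\Phi_1,\dots,\Phi_d):Q\to[-1,1]^e,\qquad\beta=\frac1{2\varepsilon\sqrt e}.$$
On $S$ we have $\|d\Theta(\mu,1)\|_2\ge2\beta$ for all $\mu$.

Let $G=(d\Theta)^Td\Theta$, and let $G_0$ be its leading $k\times k$ block, which is positive definite. Then $\min_\mu\|d\Theta(\mu,1)\|_2^2=\det G/\det G_0$. The polynomial
$$s=q^{4(k+1)}\left(\det G-\beta^2\det G_0\right)$$
has degree at most $D'=4(k+1)D$ and is positive on $S$.

Let $v_1,\dots,v_L$ be $\varepsilon$-separated points of the projection of $S$. It suffices to bound $L$. For small $\delta>0$ and every $l$, any maximizer over $\Lambda$ of $s(\cdot,v_l)+\delta\sum_i\lambda_i^{D'+1}$ has $s>0$. This maximizer lies in the relative interior of one of the $3^k$ faces of $\Lambda$. For each free coordinate $i$ of that face, it satisfies
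$$
\partial_is+\delta(D'+1)\lambda_i^{D'}=0. \tag{5}
$$

Fix a closed face. Let $\Gamma$ be the set of $(\lambda,v)\in Q$ with $\lambda$ in this face that satisfy (5) and $s\ge0$. For each $v$, system (5) has finitely many solutions. Indeed $\deg\partial_is<D'$, so the monomials with all exponents below $D'$ span its quotient ring. By semialgebraic cell decomposition [1], $\Gamma$ is a finite disjoint union of points and $C^1$ graphs over intervals of the $v$-axis.

By Milnor's bound, $\Gamma$ and all the sets $\Gamma\cap\{\Theta_a=\tau\}$ have at most $T=CD^{k+1}$ components. The latter sets are finite for all but finitely many $\tau$. Integrating their cardinalities over $\tau\in[-1,1]$ shows that each $\Theta_a$ has total variation at most $2T$ on the graphs.

On the graphs, $s\ge0$ gives $\beta\le\sum_a|d\Theta_a/dv|$. The projection of $\Gamma$ thus consists of at most $T$ intervals, of total length at most $2eT/\beta=4e^{3/2}T\varepsilon$. Consequently
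$$L\le3^k(4e^{3/2}+1)T\le CD^{3k+3}.\qquad\square$$

The normalization in the next result can be achieved on any ball by scaling.

**Proposition 10.** Suppose that $\|\nabla^2f_{ij}\|$, $\|\nabla f_{ij}(0)\|$ and $|f_{ij}(0)|$ are at most $1$ for all $i,j$. For $0<\varepsilon\le\frac12$, the values of $\psi$ at the $\varepsilon$-stationary points of (1) in the unit ball lie in at most
$$C\,2^mk_2\big((\nu+1)\log_2(1/\varepsilon)\big)^{4k_1+3}$$
intervals of length $\varepsilon$. The constant $C$ depends only on $k_1$.

**Proof.** All the values lie in $[-3,3]$, so we may assume that $\varepsilon$ is small in terms of $k_1$. Fix $j$, the subspace $W(x)$, and the support of the convex weights. This costs a factor $2^{m+k_1}k_2$.

Move the origin to the point of least norm in $W(x)$. We then have $k\le k_1$ quadratics
$$f_i(x)=\tfrac12\langle A_ix,x\rangle+\langle b_i,x\rangle+c_i$$
on a Hilbert space $V$, with indices at most $\nu$ and coefficients of norm at most $3$. We must cover the $v\in[-3,3]$ for which there are a point $x$ with $\|x\|\le1$ and convex weights $\lambda$ such that
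$$|f_i(x)-v|\le\varepsilon\ \text{ for all }i,\qquad\Big\|\sum_i\lambda_i\nabla f_i(x)\Big\|\le\varepsilon.$$

• **Step 1: a resolvent detects these values.** On $V\times\mathbb R$ define
$$M_i(v)=\begin{pmatrix}A_i&b_i\\b_i^*&2(c_i-v)\end{pmatrix},\qquad M(\lambda,v)=\sum_i\lambda_iM_i(v),\qquad\widehat x=(x,1).$$
Then $\langle M_i(v)\widehat x,\widehat x\rangle=2(f_i(x)-v)$ and
$$M_i(v)\widehat x=\big(\nabla f_i(x),\ 2(f_i(x)-v)-\langle\nabla f_i(x),x\rangle\big).$$
Replace each $\lambda_i$ by $\max(\lambda_i,\varepsilon)$. Now $\lambda\in[\varepsilon,1]^k$, $\sum_i\lambda_i\ge1$, and $\|M\widehat x\|\le C\varepsilon$.

Let a dot denote differentiation in a direction $(\mu,1)$ of $(\lambda,v)$-space. Then
$$|\langle\dot M\widehat x,\widehat x\rangle|\ge2-C\varepsilon\|\mu\|.$$
Put $\zeta=\varepsilon\sqrt{-1}$ and $R=(M-\zeta)^{-1}$ on the complexified space, so that $\|R\|\le1/\varepsilon$. Since $\dot M=-(M-\zeta)\dot R(M-\zeta)$, we also have
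$$|\langle\dot M\widehat x,\widehat x\rangle|\le\|\dot R\|\,\|(M-\zeta)\widehat x\|\,\|(M+\zeta)\widehat x\|\le C\varepsilon^2\|\dot R\|.$$
At the point $(\lambda,v)$ it follows that
$$
\|\mu\|+\|\varepsilon\dot R\|\ge\frac1{C\varepsilon}\qquad\text{for all }\mu\in\mathbb R^k. \tag{6}
$$

• **Step 2: rational approximation of $R$.** Cover $[\varepsilon,1]^k$ by $\lceil\log_2(1/\varepsilon)\rceil^k$ dyadic boxes $\Lambda=\prod_i[\bar\lambda_i/2,\bar\lambda_i]$, and fix one of them. Split $A_i=A_i^+-A_i^-$ spectrally, so that $\operatorname{rank}A_i^-\le\nu$. Write
$$M=P+K,\qquad P(\lambda)=\sum_i\lambda_i(A_i^+\oplus0).$$
Let $U$ be an isometry from $\mathbb C^r$ onto the span of the ranges of the $A_i^-$, the vectors $b_i$, and the last coordinate vector. Then $r\le k\nu+k+1$ and $K=UK_0U^*$, where $K_0$ is a matrix polynomial of degree at most two in $(\lambda,v)$.

We expand $R_0=(P-\zeta)^{-1}$ in a Neumann series, as is standard for parametric elliptic problems [3]. Put $F=(P(\bar\lambda)-\zeta)^{-1/2}$ and $E=P(\bar\lambda)-P(\lambda)$. On $\Lambda$ we have $0\preceq E\preceq\frac12P(\bar\lambda)$. Hence $\|E^{1/2}F\|^2$ and $\|E^{1/2}F^*\|^2$ are at most $\frac12$, and so $\|FEF\|\le\frac12$. Therefore
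$$R_0=\sum_{l\ge0}F(FEF)^lF.$$
Since $\|F\|^2\le1/\varepsilon$, the $l$th term has $C^1$ norm at most $C(l+1)2^{-l}\varepsilon^{-2}$. Let $\widetilde R_0$ be the partial sum up to $l=J$. It is a polynomial of degree at most $J$, and its $C^1$ distance from $R_0$ is $\delta\le CJ2^{-J}\varepsilon^{-2}$.

We have $R=(I+R_0K)^{-1}R_0$. The inverse here equals $I-RK$ and has norm at most $C/\varepsilon$. If $\delta\le\varepsilon/C$, we can thus define
$$\widetilde R=(I+\widetilde R_0K)^{-1}\widetilde R_0.$$
The identity $Y^{-1}-Z^{-1}=Y^{-1}(Z-Y)Z^{-1}$ and the product rule give $\|\widetilde R-R\|_{C^1}\le C\delta\varepsilon^{-6}$ on $\Lambda\times[-3,3]$. For a suitable $J\le C\log_2(1/\varepsilon)$, this distance is at most $1$.

The Woodbury identity gives
$$\widetilde R=\widetilde R_0-\widetilde R_0UK_0\big(I_r+U^*\widetilde R_0UK_0\big)^{-1}U^*\widetilde R_0.$$
By Cramer's rule, $\widetilde R$ is a rational map with the nonvanishing real denominator $|\det(I_r+U^*\widetilde R_0UK_0)|^2$. Its degree is
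$$D\le CrJ\le C(\nu+1)\log_2(1/\varepsilon).$$

• **Step 3: conclusion.** The map $\Phi=\varepsilon\widetilde R/2$ has norm at most $1$. For small $\varepsilon$, inequality (6) remains true with $\dot\Phi$ in place of $\varepsilon\dot R$ and a larger $C$. By Lemma 9, each box accounts for at most $CD^{3k+3}$ intervals of length $\varepsilon$. Summing over the boxes proves the bound. □

The constants in Yomdin's quantitative Sard theorem [16] depend on the dimension. The infinite-dimensional Sard theorems of Lerario, Rizzi and Tiberio [11] treat general polynomial maps on sets that are well approximated by finite-dimensional subspaces. Proposition 10 is specific to quadratic pieces, but it applies to the whole ball and needs no lower bound on the positive spectrum. By Proposition 7(c), the exponent of the logarithm must grow linearly with $k_1$. We have not determined the best exponent.

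## 4 A Quadratic Inequality Constrained Piecewise Program.

Consider the one-sided version of the program in [4, Section 4]:
$$
\underset{x\in X}{\text{minimize}}\quad\psi(x)=\psi_{11}(x)-\max_{1\le j\le k_2}\psi_{2j}(x)\qquad\text{subject to}\quad h(x)\le0, \tag{7}
$$
where $h$ is quadratic. A feasible point is *B-stationary* if $\psi'(x;d)\ge0$ for every $d$ in the Bouligand tangent cone of the feasible set at $x$. The following bound needs no constraint qualification.

**Proposition 11.** The program (7) has at most $2^mk_2(2\nu+2\operatorname{ind}h+2)$ B-stationary values.

**Proof.** Let $x$ be B-stationary, and fix $j\in\mathcal A_2(x)$ and $W=W(x)$. For $f=f_{1j}$, we have $\langle\nabla f(x),d\rangle\ge0$ for every feasible direction $d$.

If $h(x)<0$ or $\nabla(h|_W)(x)\ne0$, then (2) holds on $W$ with $\rho=\infty$, and $\lambda h(x)=0$. Lemma 3 gives at most $2\nu+2\operatorname{ind}h+1$ values.

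Otherwise $x$ lies in the critical set $W_0$ of $h|_W$, an affine subspace on which $h=0$. Every direction parallel to $W_0$ is then feasible, so $x$ is a critical point of $f|_{W_0}$. This adds at most one value. □

The closest earlier result that we know concerns the trust region subproblem. There the objective is a single quadratic and the constraint is a Euclidean ball. Lucidi, Palagi and Roma [12] bound the number of its KKT values by $2\nu'+2$, where $\nu'$ counts the distinct negative eigenvalues of the objective. In that setting all poles of the dual function are real and have residues of one sign, so its derivative is convex between consecutive poles. For two indefinite forms the poles may be nonreal and the signs mixed. Lemma 2 takes the place of that convexity.

## 5 An Application of the Results.

In [4, Proposition 14], finiteness of the stationary values yields convergence of objective values along non-monotone iterations. In a Hilbert space, bounded iterates need not have accumulation points, and Proposition 7 shows that finiteness can fail. The convergence nevertheless persists.

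**Proposition 12.** Suppose that the pieces of (1) have finite index. Let $\{x^t\}$ be a bounded sequence in which $x^t$ is $\varepsilon_t$-stationary and $\varepsilon_t\to0$. Then $\{\psi(x^t)\}$ converges if and only if $\psi(x^{t+1})-\psi(x^t)\to0$.

**Proof.** Necessity is clear. If the differences tend to zero, the cluster points of the bounded sequence $\{\psi(x^t)\}$ form an interval. After scaling, Proposition 10 applies to a tail of the sequence for every small $\varepsilon$. The length of the interval is therefore $O\big(\varepsilon\log^{4k_1+3}(1/\varepsilon)\big)$. Letting $\varepsilon\downarrow0$ shows that the interval is a single point. □
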